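# The sharp limit of clustering from the left Gram matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that $N$ objects with $P$ features each are drawn from a Gaussian mixture with unknown means and unknown, unequal covariance matrices. We determine how accurately they can be clustered from the left Gram matrix $G=XX^{\rm T}$ when $P$ is polynomially larger than $N$ and the covariances are well conditioned. An explicit exponent $I$ governs the answer. Exact recovery has a sharp threshold at $I=\log N$, and below it the least possible number of errors is $N^{1+o(1)}e^{-I}$. The lower bound holds at every value of the parameters, even for procedures that know them. It is attained at cost $O(N^2P)$ by an algorithm that is given neither tuning parameters nor the number of clusters. The exponent has a term for each length of cycle in $G$, which produces infinitely many phase transitions, at $P\approx N^{3/2},N^{5/4},N^{7/6},\ldots$. Below the first, $G$ can determine every label although a Gaussian matrix with the same mean and covariance determines none.

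**Keywords:** Clustering, Gram matrix, High-dimensional features, Exact recovery

## 1. Introduction

When $N$ objects are described by $P\gg N$ features, the covariance matrices of their clusters cannot be estimated, and it is natural to work with the $N\times N$ left Gram matrix $G$. Every procedure that ignores the orientation of the feature space is a function of $G$. This includes $k$-means, spectral clustering and the usual kernel methods.

Rahman, Johnson and Subba Rao [1] proposed setting the diagonal of $G$ apart as an extra column and fitting a Gaussian mixture to the resulting rows. They allowed each cluster its own mean and covariance, treated the number of clusters as unknown, and proved that the rows converge to cluster-specific limits. Their work leaves open how much $G$ reveals about the clusters, and whether a Gaussian model for its entries captures that information.

Sharp answers are known for spherical clusters [2–5]. For unequal covariances, Chen and Zhang [6] treat small dimensions. Huang and Gu [7] obtain a high-dimensional error exponent from the covariances projected on the span of the means, with worst-case lower bounds in two regimes. That exponent vanishes when two means coincide. Kernel methods can still succeed in this case [8, 9], but those results describe particular algorithms. Gaussian approximation does not settle the question either, because $G$ is close to a Gaussian matrix in total variation only when $P\gg N^3$ [10].

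In this article we find the sharp threshold and error exponent for arbitrary means and arbitrary well-conditioned covariances, whenever $P$ is polynomially larger than $N$. The main step is an expansion of the likelihood ratio of $G$ that holds far outside the range of Gaussian approximation.

## 2. Notation and framework

We write $|\cdot|$ for the Euclidean norm of a vector or array, and $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms. Limits are taken as $N\to\infty$.

The cluster identifiers $\delta_1,\ldots,\delta_N\in\{1,\ldots,K\}$ are independent, with $\Pr(\delta_i=a)=w_a$. Given them, the feature vectors $x_i\sim\mathcal N(\mu_{\delta_i},\Sigma_{\delta_i})$ are independent and form the rows of the $N\times P$ matrix $X$. We set $G=(g_{ij})=XX^{\rm T}$. Unlike [1], we omit the factor $1/P$ and do not standardize the columns.

**Assumption 2.1.** The number $K\ge2$, the weights $w_a>0$ and the constants $\varepsilon,C_0>0$ are fixed. The other parameters may vary with $N$, provided that $N\le P^{1-\varepsilon}$ and all eigenvalues of each $\Sigma_a$ lie in $[1/C_0,C_0]$.

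Nothing is assumed about the means, and the covariances need not commute. Let $M$ be the $K\times P$ matrix with rows $\mu_c$, and put
$$N_c=Nw_c,\qquad v_{cd}=\operatorname{tr}(\Sigma_c\Sigma_d),\qquad L=\Big\lceil\frac{\log P}{\log(P/N)}\Big\rceil\le\lceil 1/\varepsilon\rceil,\qquad \sigma_k=(N^kP^{k+1})^{1/2}.$$
For an estimated partition, $\mathrm{err}$ denotes the least number of objects that must be moved to obtain the true partition.

## 3. The clustering algorithm

### 3.1 The left Gram matrix and its cycles

If the means are zero and $i,j_1,\ldots,j_k$ are distinct, then
$$\mathbb E(g_{ij_1}g_{j_1j_2}\cdots g_{j_ki}\mid\delta)=\operatorname{tr}(\Sigma_{\delta_i}\Sigma_{\delta_{j_1}}\cdots\Sigma_{\delta_{j_k}}).$$
Thus cycles of every length through $i$ carry information about $\delta_i$. The case $k=0$ is the diagonal entry, and $k=1$ is a squared off-diagonal entry.

Fix clusters $a\ne b$ and put $u=\mu_b-\mu_a$, $\Delta=\Sigma_b-\Sigma_a$ and $\Sigma^{(s)}=\Sigma_a+s\Delta$. For a word $\mathbf c=(c_1,\ldots,c_k)$ of labels, let
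$$\Sigma_{\mathbf c}=\Sigma_{c_1}\cdots\Sigma_{c_k},\qquad N_{\mathbf c}=N_{c_1}\cdots N_{c_k},\qquad V_{\mathbf c}=v_{ac_1}v_{c_1c_2}\cdots v_{c_ka}.$$
For the empty word these are $\mathrm{Id}$, $1$ and $v_{aa}$. The contribution of the cycles is
$$J=\sum_{k=0}^LJ_k,\qquad J_k=\sum_{\mathbf c\in\{1,\ldots,K\}^k}\frac{N_{\mathbf c}\{\operatorname{tr}(\Delta\Sigma_{\mathbf c})\}^2}{2V_{\mathbf c}}.$$
The contribution of the means is
$$D(s)=(Mu)^{\rm T}\Gamma_s^{-1}Mu,\qquad \Gamma_s=M\Sigma^{(s)}M^{\rm T}+\operatorname{diag}\big(\operatorname{tr}(\Sigma^{(s)}\Sigma_c)/N_c\big)_{c\le K},$$
where $\Gamma_s$ plays the role of the effective covariance in [7]. We define
$$I_{ab}=\max_{0\le s\le1}\frac{s(1-s)}2\{D(s)+J\},\qquad I=\min_{a\ne b}I_{ab}.\tag{1}$$

### 3.2 A preliminary partition

Let $\omega=\lceil\log\log N\rceil$ and $\rho=e^{\sqrt\omega}$. Divide the objects into $\omega$ groups of nearly equal size. A *run* of the algorithm uses two groups as its *target*, four as *pilots* with data matrices $X_1,\ldots,X_4$, and the others as *reference groups*. Combining sample splitting with low-rank approximation goes back to McSherry [11].

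The following routine, called Cells, acts on $n$ points of a Euclidean space. As long as possible, choose as a new center a point that has at least $n/\omega$ points within distance $\rho$ and is more than $4\rho$ from all earlier centers. Then assign each point to its nearest center. If no center exists, return one cell.

Let $\Pi$ project on the top $\omega$ right singular vectors of $X_1$, and put $X_r'=X_r(\mathrm{Id}-\Pi)$. Let the columns of $W$ be the top $\omega$ right singular vectors of $X_2'X_3'^{\rm T}$. Define the linear map
$$\phi(x)=\big(\Pi x,\;P^{-1/2}W^{\rm T}X_3'x\big).$$
Apply Cells to the points $\phi(x_j)$, separately in the fourth pilot and in each reference group. Subtract from each $x_j$ the average of its cell, obtaining matrices $\hat X_r$.

For each reference group $r$, square the entries of $\hat X_r\hat X_4^{\rm T}$, take the best approximation of rank $\omega$, divide by $P$, and apply Cells to the rows. The intersections of the two partitions of a reference group are its *reference cells*. They need not separate all the clusters.

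### 3.3 The transformation of the Gram matrix

Among the objects of the target and the fourth pilot, join $i$ and $j$ if $|\phi(x_i-x_j)|\le\log N$. Call the connected components *families*. For a given family, let $z$ be the average of its members in the fourth pilot.

For a reference cell $E$, let $\bar x_E$ be its average and let $S_E=\sum_{j\in E}(x_j-\bar x_E)(x_j-\bar x_E)^{\rm T}$. We transform a target vector $x$ of the family into a vector $\psi(x)$ with two kinds of entries. The first are the coordinates, in an orthonormal basis, of the projection of $x$ on the span of all the $\bar x_E$. The second are the cycle sums
$$\sigma_k^{-1}(x-z)^{\rm T}S_{E_1}\cdots S_{E_k}(x-z),\qquad 0\le k\le L,$$
where $E_1,\ldots,E_k$ range over cells from distinct reference groups.

### 3.4 Implementation details

The final step is a covariance-adjusted reassignment, as in [1, 7], applied to $\psi$.

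**Algorithm 1.** *Input:* $G$ and $P$. *Output:* a partition into $\hat K$ classes.

1. Fix one group as an anchor. For each other group, perform a run whose target is that group together with the anchor.
   - (a) Form the reference cells and the families.
   - (b) In each family, apply Cells to the vectors $\psi(x_i)$ of its target objects. Compute the sample mean $\hat m$ and covariance $\hat\Psi$ of each resulting class.
   - (c) Reassign each of these objects to the class of its family that minimizes $(\psi(x_i)-\hat m)^{\rm T}(\hat\Psi+\rho^{-1}\mathrm{Id})^{-1}(\psi(x_i)-\hat m)$.
2. Match the classes of each run to those of the first run by largest overlap on the anchor. Label the anchor by the first run.

Every step depends only on inner products, so $X$ may be replaced by $G^{1/2}$. The algorithm then takes $\omega^{O(1)}N^3$ operations, which is less than the cost $O(N^2P)$ of forming $G$.

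## 4. The recovery threshold

**Theorem 4.1.** *Suppose that Assumption 2.1 holds and that $I/\log N\to\gamma\in[0,\infty]$.*

*(i) If $\gamma>0$, then for every $\gamma'<\gamma$, Algorithm 1 has $\hat K=K$ and $\mathrm{err}\le N^{1-\gamma'}$ with probability tending to one. In particular, it recovers the partition exactly if $\gamma>1$.*

*(ii) If $\gamma<1$, then for every $\gamma'>\gamma$, every estimator based on $G$ has $\mathrm{err}\ge N^{1-\gamma'}$ with probability tending to one. The estimator may be randomized and may know $K$ and all $w_a,\mu_a,\Sigma_a$.*

The proof is in the appendices.

Part (ii) also limits estimators that see all of $X$. If $O$ is a Haar orthogonal matrix, the law of $XO^{\rm T}$ given $G$ does not involve the parameters. Hence every such estimator obeys the bound in (ii) at some rotation $(O\mu_a,O\Sigma_aO^{\rm T})_{a\le K}$ of the parameters. Since $I$ is invariant under rotation, Algorithm 1 attains the minimax exponent on every rotation orbit.

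To prove (ii), we move one object continuously from cluster $a$ to cluster $b$ and compute the score of $G$ along this path. Repeated integration by parts expands the score in cycles, and Meyer's inequality controls the remainder without dependence on the dimension. Scores have been computed by Malliavin calculus for diffusions [12], and cycle counts are known to govern likelihood ratios in block models [13].

## 5. Application to particular mixtures

Take two clusters of equal weight. If $\mu_1=-\mu_2=\mu$ and $\Sigma_1=\Sigma_2=\mathrm{Id}$, then $I=|\mu|^4/\{2(|\mu|^2+P/N)\}$, which is the exponent of [2].

Now let the means be zero. If $\Sigma_{1,2}=(1\mp\tau)\mathrm{Id}$, the diagonal term $J_0$ dominates and the threshold is $\tau^2=4\log N/P$. If $\Sigma_{1,2}=\mathrm{Id}\mp\tau T$, where $T^2=\mathrm{Id}$ and $\operatorname{tr}T=0$ as in the experiments of [9], then $J_1$ dominates and the threshold is $\tau^4=4\log N/N$.

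The terms $D$, $J_0$ and $J_1$ come from the first two moments of $G$, on which the quasi-likelihood of [1] is built. The next result says when they suffice.

**Corollary 5.1.** *Fix $k\ge2$ and let Assumption 2.1 hold.*

*(a) If $P^{k-1}\gg N^{k-1/2}/\sqrt{\log N}$, deleting all $J_l$ with $l\ge k$ from (1) never changes $\gamma$.*

*(b) If $P^{k-1}\ll N^{k-1/2}/\sqrt{\log N}$, there are mixtures for which this deletion changes $\gamma$ from $\infty$ to $0$.*

*(c) If $P\ll N^{3/2}/\log N$, there is a balanced two-cluster mixture that Algorithm 1 recovers exactly and that has the following property. If $G$ is replaced by a Gaussian matrix with the same mean and covariance given $\delta$, no label can be predicted with probability above $1/2+o(1)$, even when all other labels are known.*

**Proof.** Since $\|\Delta\|_F^2=\operatorname{tr}(\Delta\Sigma_b)-\operatorname{tr}(\Delta\Sigma_a)\le CP(J_1/N)^{1/2}$, the Cauchy–Schwarz inequality gives
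$$J_l\le C(N/P)^l\|\Delta\|_F^2\le CN^{l-1/2}P^{1-l}\sqrt{J_1}.$$
In case (a) the deleted terms are therefore $o(J_1+\log N)$.

For (b), note that $k\le L$. Take $k+1$ blocks of $\lfloor P/(k+1)\rfloor$ coordinates. Let $S$ and $T$ be diagonal, with entries $i+1$ and $(-1)^i\binom ki$ on block $i=0,\ldots,k$, and entries $1$ and $0$ elsewhere. Then $\operatorname{tr}(TS^l)=0$ for $l<k$, while $|\operatorname{tr}(TS^k)|\asymp P$. Take zero means and $\Sigma_{1,2}=S\mp\tau T$, with $\tau\to0$. Then
$$J_0=0,\qquad J_l\le CN\tau^4\quad(1\le l<k),\qquad J_k\asymp\tau^2N^k/P^{k-1}.$$
It suffices to let $N\tau^4/\log N\to0$ slowly.

For (c), take $k=2$ and let $N\tau^4\to0$ slowly, so that $J_2\gg\log N$. Given $\delta$, the entries $g_{ij}$, $i\le j$, are uncorrelated and their means do not depend on $\delta$. Their variances depend on $\delta$ only through factors $1+O(\tau^2)$. In the Gaussian model, changing one label thus gives a Kullback–Leibler divergence $O(N\tau^4)\to0$. ∎

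A different sequence of transitions occurs in approximations to the isotropic Wishart density [14].

## 6. Discussion

Theorem 4.1 shows that ignorance of the parameters and of $K$, and the requirement of polynomial running time, cost nothing in the error exponent of clustering from $G$. The diagonal, which [1] retains and hollowed spectral methods discard, contributes $J_0$. The first two moments of $G$ determine the threshold when $P\gg N^{3/2}/\sqrt{\log N}$, and ever longer cycles enter as $P$ approaches $N$.

The results are asymptotic. Algorithm 1 was designed to prove attainability, and its sample splitting would need modification at practical sample sizes. We have not treated non-Gaussian features, unbounded condition numbers or growing $K$.

## Appendix A. Preliminary lemmas

The positive constants $C$ and $\vartheta$ may change from line to line, as may $\ell$, which denotes a fixed power of $\log N$. Note that $N/P\le N^{-\varepsilon}$.

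Fix $a\neq b$. The matrices $\Gamma_s$ are affine in $s$ and comparable to each other, so $D(s)+J\asymp I_{ab}$. Testing $\Gamma_s$ on the difference of the $b$th and $a$th coordinate vectors gives $|u|^4\le CD(s)(|u|^2+P/N)$. With the bound on $\Delta$ from Section 5, this yields
$$|u|^2\le CI_{ab}+C(PI_{ab}/N)^{1/2},\qquad\|\Delta\|_F^2\le CP(I_{ab}/N)^{1/2}.\tag{A.1}$$

We use three standard Gaussian facts [15]. First, let $Y$ have at most $N$ independent centered Gaussian rows $y_j$ with bounded covariances. Let $A$ be a fixed matrix of rank at most $N$, and let $\|\Sigma\|\le C$. Then
$$\|Y\|\le C\sqrt P,\qquad\|YA\|\le C\sqrt N\|A\|,\qquad\|Y\Sigma Y^{\rm T}-\mathbb EY\Sigma Y^{\rm T}\|\le C\sqrt{NP},\tag{A.2}$$
both in every $L^q$ and with probability $1-O(e^{-\vartheta N})$. In particular $\|YY'^{\rm T}\|\le C\sqrt{NP}$ for two independent such matrices.

Second, for any fixed $A$, the Hanson–Wright inequality gives $|y_i^{\rm T}Ay_j-\mathbb Ey_i^{\rm T}Ay_j|\le\ell\|A\|_F$ for all $i,j$, with probability $1-O(1/N)$.

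Third, if $F=\theta\cdot\xi+\xi^{\rm T}A\xi-\operatorname{tr}A$ with $\xi$ standard normal and $\|A\|\le1/4$, then
$$\log\mathbb Ee^F=\tfrac12\{1+O(\|A\|)\}\operatorname{Var}F.\tag{A.3}$$

The first lemma is the classical geometry of [16].

**Lemma A.1.** *Let $A_0,A_1$ be positive definite, $A_s=(1-s)A_0+sA_1$ and $|p|_s^2=p^{\rm T}A_s^{-1}p$. For a vector $d$, put $r^2=\max_ss(1-s)|d|_s^2$. Then*
$$r=\max_\lambda\frac{\lambda\cdot d}{(\lambda^{\rm T}A_0\lambda)^{1/2}+(\lambda^{\rm T}A_1\lambda)^{1/2}}=\min_p\max(|p|_0,|p-d|_1).$$
*If $d\ne0$, the maximum is attained at $\lambda=A_s^{-1}d$ for the optimal $s$. At the minimum, both distances equal $r$.*

**Proof.** The squared denominator is $\min_s\lambda^{\rm T}A_s\lambda/\{s(1-s)\}$. Maximizing first over $\lambda$ gives the first equality. The second holds because two closed ellipsoids are disjoint exactly when a hyperplane strictly separates them. If the two distances differed at the minimum, moving $p$ toward the farther center would lower their maximum. ∎

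**Lemma A.2.** *Let $\bar X$ have independent rows $\bar x_c\sim\mathcal N(\mu_c,\Sigma_c/n_c)$, $c\le K$, where $n_c=(1+o(1))N_c$. With probability $1-O(1/N)$, we have $|\bar x_c-\mu_c|^2\le CP/N$ and $|(\bar X-M)u|\le\ell|u|/\sqrt N$, and, uniformly in $\alpha$ and $s$,*
$$\alpha^{\rm T}\bar X\Sigma^{(s)}\bar X^{\rm T}\alpha=(1+o(1))\,\alpha^{\rm T}\Gamma_s\alpha.$$

**Proof.** The first two claims are Gaussian tail bounds. For the third, it suffices to take $s\in\{0,1\}$. The matrix $(\bar X-M)\Sigma^{(s)}(\bar X-M)^{\rm T}$ is within $\ell\sqrt P/N$ of its expectation. The cross term is at most $\ell N^{-1/2}|M^{\rm T}\alpha||\alpha|$, because $M^{\rm T}\alpha$ ranges over a space of dimension at most $K$. Both errors are negligible against $\alpha^{\rm T}\Gamma_s\alpha\asymp|M^{\rm T}\alpha|^2+|\alpha|^2P/N$. ∎

Next consider at most $N$ independent vectors $y_j\sim\mathcal N(0,\Sigma_{\delta_j})$ with fixed labels, where label $c$ occurs $(1+o(1))N_c$ times. Divide them into at most $\omega$ groups of size at most $2N/\omega$. Here $\omega$ may be any sequence with $\omega\to\infty$ and $\omega\le N^{\eta_0}$, for a small constant $\eta_0$. Call a tuple $\mathbf j=(j_1,\ldots,j_k)$ *admissible* if its entries lie in distinct groups, and let $\delta_{\mathbf j}$ be its word of labels. Define
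$$\beta_{\mathbf c}=\frac{\operatorname{tr}(\Delta\Sigma_{\mathbf c})}{2V_{\mathbf c}},\qquad Q=\sum_{k=0}^L\ \sum_{\mathbf j\text{ admissible}}\beta_{\delta_{\mathbf j}}\,y_{j_1}y_{j_1}^{\rm T}\cdots y_{j_k}y_{j_k}^{\rm T}.$$
Reversing a word preserves $\beta$, so $Q$ is symmetric. For words of length $k\le L$,
$$|\beta_{\mathbf c}|\le C\sqrt J/\sigma_k,\qquad|\operatorname{tr}(\Delta\Sigma_{\mathbf c})|\le C\sqrt J\,\sigma_k/N^k.\tag{A.4}$$

**Lemma A.3.** *(a) We have $\mathbb E\operatorname{tr}(\Delta Q)=(1+o(1))J$. If $\|A\|\le C$, then $\operatorname{Var}\operatorname{tr}(AQ)\le CJ/P$.*

*(b) If $|\nu|^2\le CP/N$, then $\|Q\|$, $|Q\nu|$ and $\nu^{\rm T}Q\nu-\beta_\emptyset|\nu|^2$ are $O(\sqrt JN^{-1/4})$ in $L^2$.*

*(c) With probability $1-O(N^{-\vartheta})$,*
$$2\operatorname{tr}\{(\Sigma_aQ)^2\}=(1+o(1))J,\qquad2\operatorname{tr}\{(\Sigma_bQ)^2\}=\{1+o(1)+O(\|\Delta\|_F/\sqrt P)\}J.$$

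**Proof.** We begin with (b). Apart from $\beta_\emptyset\mathrm{Id}$, the matrix $Q$ is a sum of $\omega^{O(1)}$ terms
$$\beta_{\mathbf c}Y_1^{\rm T}(Y_1Y_2^{\rm T})\cdots(Y_{k-1}Y_k^{\rm T})Y_k\tag{A.5}$$
with independent $Y_l$. By (A.2), each has norm at most $C|\beta_{\mathbf c}|\sigma_k/\sqrt N\le C\sqrt{J/N}$. The vectors $Y_l\nu$ obey the same bound as the matrices $Y_l$. Also $|\beta_\emptyset|(1+|\nu|)\le C\sqrt{J/N}$. This proves (b) if $\eta_0$ is small.

Each word $\mathbf c$ belongs to $(1+o(1))N_{\mathbf c}$ admissible tuples, which gives the expectation in (a).

Put $W_j=y_jy_j^{\rm T}-\Sigma_{\delta_j}$, and define $W_0$ likewise from an independent $y_0\sim\mathcal N(0,\Sigma_a)$. Then $2\mathbb E\operatorname{tr}\{(\Sigma_aQ)^2\}=\mathbb E\{\operatorname{tr}(W_0Q)\}^2$. Substitute $y_jy_j^{\rm T}=\Sigma_{\delta_j}+W_j$ and expand. A term that retains $m$ of its $k$ factors $W_j$ is a cycle with $m+1$ edges. Two terms are uncorrelated unless they retain the same indices.

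If they do, apply $\mathbb EW_{pq}W_{p'q'}=\Sigma_{pp'}\Sigma_{qq'}+\Sigma_{pq'}\Sigma_{qp'}$ at each vertex. This gives $2^{m+1}$ products of traces, each trace being $O(P)$. Every trace uses an edge from both cycles, so a product has at most $m+1$ factors. The terms with given $k$ and $m$ therefore have second moment at most
$$CJ\sigma_k^{-2}N^{2k-m}P^{m+1}=CJ(N/P)^{k-m}.$$
Only $m=k$ contributes to leading order. There a product has $k+1$ factors exactly when the two cycles are matched edge by edge, in the same or the opposite orientation, and it then equals $V_{\mathbf c}$. The total is $(2+o(1))\sum_{\mathbf c}N_{\mathbf c}\beta_{\mathbf c}^2V_{\mathbf c}=(1+o(1))J$.

Using $\Sigma_b$ for $y_0$ changes the leading products by factors $1+O(\|\Delta\|_F/\sqrt P)$. Replacing $W_0$ by $A$ and keeping $m\ge1$ removes one edge, hence one factor $P$, and gives the variance in (a).

Finally, regard $F=\|\Sigma_c^{1/2}Q\Sigma_c^{1/2}\|_F$ as a function of standard normal variables. Replace one occurrence of $Y_l$ in (A.5) by a matrix of bounded Frobenius norm. The Frobenius norm of the result obeys the earlier operator norm bound with an extra factor $N^{-1/2}$. Thus $\mathbb E|\nabla F|^2\le\omega^CJ/N^2$. The Gaussian Poincaré inequality gives $\operatorname{Var}F\le J/N$, and (c) follows. ∎

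## Appendix B. Proof of Theorem 4.1(ii)

### B.1 Reduction to one object

Let $(a,b)$ attain the minimum in (1). By (A.1), $|u|^2\le\ell\sqrt{P/N}$ and $\|\Delta\|_F\le\sqrt PN^{-1/5}$. Fix $0<\eta<\eta_0$ with $\gamma+4\eta<\min(\gamma',1)$.

Call the first $\lceil N^{1-\eta}\rceil$ objects *tests*. Condition on the labels of the others, among which we may assume that label $c$ occurs $(1+o(1))N_c$ times. An orthogonal transformation within each cluster replaces these other rows by their average $\bar x_c$ and by independent $\mathcal N(0,\Sigma_c)$ contrasts $y_j$. Divide the contrasts evenly into $\lceil N^\eta\rceil$ groups and form $Q$.

Condition also on a value of $\bar X$ that satisfies Lemma A.2. Let $B$ have orthonormal rows with the same span as those of $\bar X$, and put $A_t=B\Sigma^{(t)}B^{\rm T}$. Then, uniformly in $t$,
$$(Bu)^{\rm T}A_t^{-1}Bu=(\bar Xu)^{\rm T}(\bar X\Sigma^{(t)}\bar X^{\rm T})^{-1}\bar Xu=D(t)+o(\log N).\tag{B.1}$$

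Choose one test, call it $0$, and fix the labels of the other tests. For $0\le t\le1$, let $\Pr_t$ be the law under which $x_0\sim\mathcal N(\mu_a+tu,\Sigma^{(t)})$. Form a matrix $Z$ with the following $N$ rows $z_j$.

- The *random rows*, indexed by $\mathcal R$, are the contrasts, the vectors $x_j-\bar x_{\delta_j}$ of the other tests, and $z_0=x_0-\bar x_a$.
- The *fixed rows*, indexed by $\mathcal F$, are the $K$ rows of $\sqrt PB$.

Then $G$ is a function of $H=ZZ^{\rm T}$, and this function does not depend on $t$. For $j\in\mathcal R$ write $z_j=\nu_j+y_j$ and $y_j=\Xi_j^{1/2}\xi_j$, where the $\xi_j$ are independent standard normal vectors. Only tests have $\nu_j\ne0$, and they have $|\nu_j|^2\le CP/N$. Hence
$$\sum_{j\in\mathcal R}|\nu_j|^2\le CPN^{-\eta}.\tag{B.2}$$

### B.2 Integration by parts on the Gram matrix

Let $f$ be a smooth, compactly supported function of $H$. For $i\ne j$, let $\partial_{ij}=\partial_{ji}$ be the derivative in the variable $H_{ij}=H_{ji}$. Let $\partial_{ii}$ be twice the derivative in $H_{ii}$. Then
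$$\nabla_{z_i}f=\sum_jz_j\,\partial_{ij}f.\tag{B.3}$$
For $i\in\mathcal R$, with the convention $\delta_0=a$, define
$$\Omega_i=Z\Xi_iZ^{\rm T},\qquad\Omega_i^0=\operatorname{diag}(v_{\delta_i\delta_j})_{j\in\mathcal R}\oplus PB\Xi_iB^{\rm T}.$$
For a random array $h=(h_{ij})$ with rows $h_i\in\mathbb R^N$, $i\in\mathcal R$, put
$$\Lambda h=\sum_{i\in\mathcal R}(\xi_i\cdot F_i-\operatorname{div}_{\xi_i}F_i),\qquad F_i=\Xi_i^{1/2}Z^{\rm T}\Omega_i^{-1}h_i.$$
Define $\Lambda_0$ in the same way from $\Omega_i^0$. If an array is indexed by several pairs $e=(i,j)$, these operators act on one pair at a time.

We write $h\prec\alpha$ if, for all fixed $m,q$ and all large $N$, the array $h$ and its derivatives in $\xi$ up to order $m$ have $L^q$ norm at most $C_{m,q}\alpha$. Here we use the Euclidean norm over all indices, including those of the derivatives. For polynomials of bounded degree, hypercontractivity shows that an $L^2$ bound on $h$ suffices. We call $h$ *negligible* if $h\prec N^{-\vartheta}$, where $\vartheta$ does not depend on $m,q$. All bounds are uniform in $t$ and in the test labels.

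Meyer's inequality [17, Proposition 1.5.7] states that $F\mapsto\xi\cdot F-\operatorname{div}F$ is bounded from the Gaussian Sobolev space of order $m+1$ to that of order $m$, in $L^q$ for $1<q<\infty$. It holds for Hilbert-valued fields, with constants that do not depend on any dimension. This map therefore preserves $\prec$.

**Lemma B.1.** *Fix $r$ and let $h=(h_{e_1\ldots e_r})\prec\alpha$. Then*
$$\sum_{e_1,\ldots,e_r}\mathbb E_t[h_{e_1\ldots e_r}\partial_{e_1}\cdots\partial_{e_r}f]=\mathbb E_t[f\,\Lambda^rh].$$
*Moreover, $\Lambda^rh\prec\alpha P^{-r/2}$ and $\Lambda^rh-\Lambda_0^rh\prec N^{-\vartheta}\alpha P^{-r/2}$.*

**Proof.** By (B.3), $F_i\cdot\nabla_{\xi_i}f=\sum_jh_{ij}\partial_{ij}f$, so the identity is Gaussian integration by parts. By iteration, it suffices to prove the bounds for one step, allowing $h$ to carry extra indices.

There are at most $K+1$ distinct matrices $\Omega_i$. By (A.2), (B.2) and the bound on $\|\Delta\|_F$, in every $L^q$,
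$$\|Z\|\le C\sqrt P,\qquad\max_i\|\Omega_i-\Omega_i^0\|\le CPN^{-\vartheta}.$$
We claim that also $\max_i\|\Omega_i^{-1}\|\le C/P$ in every $L^q$. Write $y_j=C_0^{-1/2}\zeta_j+y_j'$ with independent summands and $\zeta_j$ standard normal. Condition on the $y_j'$, and project away from the fixed rows and all $\nu_j+y_j'$. For $p\in\mathbb R^N$ this gives $|Z^{\rm T}p|\ge C_0^{-1/2}\varsigma|p_{\mathcal R}|$, where $\varsigma$ is the least singular value of an $(N-K)\times(P-N)$ standard Gaussian matrix. By [18], $\Pr(\varsigma\le x\sqrt P)\le(Cx)^{P/2}$. Since also $|Z^{\rm T}p|\ge\sqrt P|p_{\mathcal F}|-\|Z\||p_{\mathcal R}|$, the claim follows.

For fixed $p$, the first two derivatives of $\Omega_ip$ have norms at most $C\sqrt N\|Z\||p|$ and $C\sqrt{NP}|p|$, and the third vanishes. The derivative of $Z^{\rm T}p$ has norm at most $C\sqrt P|p|$. By the Leibniz rule and Hölder's inequality, multiplication by $\Omega_i-\Omega_i^0$ costs a factor $PN^{-\vartheta}$ in $\prec$, and multiplication by $\Xi_i^{1/2}Z^{\rm T}$ costs $\sqrt P$. Differentiating $\Omega_ip_i=h_i$ and using induction on the order shows that multiplication by $\Omega_i^{-1}$ costs $1/P$. The same bounds hold for $(\Omega_i+x\,\mathrm{Id})^{-1}$, and letting $x\downarrow0$ shows that the fields belong to the Sobolev spaces used.

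Both bounds of the lemma now follow from Meyer's inequality and the identity $\Omega_i^{-1}-(\Omega_i^0)^{-1}=\Omega_i^{-1}(\Omega_i^0-\Omega_i)(\Omega_i^0)^{-1}$. ∎

### B.3 The score

Let $p_t$ be the Gaussian density of $Bz_0$ under $\Pr_t$, and let $J'=\mathbb E\operatorname{tr}(\Delta Q)$. Define
$$U=z_0^{\rm T}Qz_0-\mathbb E\operatorname{tr}(\Sigma_aQ)-\beta_\emptyset|\mu_a-\bar x_a|^2,\qquad\lambda_t=\log\frac{p_t(Bz_0)}{p_0(Bz_0)}+tU-\frac{t^2J'}2.$$
Both are polynomials in $H$ that do not involve the other tests. A dot denotes a derivative in $t$.

**Lemma B.2.** *There is a negligible $\mathcal E_t$ such that $\frac d{dt}\mathbb E_tf=\mathbb E_t[f(\dot\lambda_t+\mathcal E_t)]$ for every $f$.*

**Proof.** *The expansion.* The Gaussian heat equation and (B.3) give
$$\frac d{dt}\mathbb E_tf=\sum_l\mathbb E_t[(u\cdot z_l)\partial_{0l}f]+\tfrac12\mathcal C_0+\tfrac12\mathcal O_1.\tag{B.4}$$
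Here $\mathcal C_0=\operatorname{tr}(\Delta)\,\mathbb E_t\partial_{00}f$, and the sums over open paths and closed cycles are
$$\mathcal O_k=\sum\mathbb E_t\big[z_l^{\rm T}\Delta\Xi_{j_1}\cdots\Xi_{j_{k-1}}z_{j_k}\;\partial_{0l}\partial_{0j_1}\partial_{j_1j_2}\cdots\partial_{j_{k-1}j_k}f\big],$$
$$\mathcal C_k=\sum\operatorname{tr}(\Delta\Xi_{j_1}\cdots\Xi_{j_k})\,\mathbb E_t\big[\partial_{0j_1}\partial_{j_1j_2}\cdots\partial_{j_k0}f\big].$$
In $\mathcal O_k$, the indices $l$ and $j_k$ range over all rows. Every other index ranges over $\mathcal R$.

Let $\mathcal M_k$ be $\mathcal O_k$ with the explicit factor $z_{j_k}$ replaced by its expectation. Integrate the remaining factor $y_{j_k}$ by parts. The derivative falls either on $z_l$, which closes the cycle, or on the derivative of $f$, which extends the path by (B.3). Thus
$$\mathcal O_k=\mathcal M_k+\mathcal C_k+\mathcal O_{k+1}.$$
We use this for $k=1,\ldots,L$, and apply Lemma B.1 to write each term as $\mathbb E_t[fS]$.

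*Terms with negligible $S$.* Let $A$ denote a product of $\Delta$ and the $\Xi_j$.

- In the first sum of (B.4), Lemma A.2 gives $\sum_{l\in\mathcal R}\mathbb E(u\cdot z_l)^2\le C(N|u|^2+|u|^4)\le PN^{-\vartheta}$. Only $l\in\mathcal F$ remains.
- Since $ZAZ^{\rm T}\prec\sqrt NP$, the term $\mathcal O_k$ has $S\prec(N/P)^{k/2}\sqrt P$. For $k=L+1$ this is at most $\sqrt{N/P}$, by the definition of $L$.
- Since $\|\mathbb EZ\|_F\le C\sqrt P$, we have $ZA(\mathbb EZ)^{\rm T}\prec P$. So $\mathcal M_k$ has $S\prec(N/P)^{(k-1)/2}$, which is negligible for $k\ge2$.
- Outside the block $\mathcal F\times\mathcal F$, (B.2) gives $Z\Delta(\mathbb EZ)^{\rm T}\prec\sqrt{NP}+PN^{-\eta/2}$. Only that block of $\mathcal M_1$ remains.
- In $\mathcal C_k$, there are $O(N^{k-\eta})$ tuples that contain a test or are not admissible. The bound (A.4) applies to them, since $\Xi_0$ is a convex combination of $\Sigma_a$ and $\Sigma_b$. They contribute $S\prec\sqrt JN^{-\eta/2}$.

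*The remaining terms.* These have deterministic coefficients with $\alpha P^{-r/2}\le C\sqrt{\log N}$, by (B.1) and (A.4). We may therefore replace $\Lambda$ by $\Lambda_0$.

The terms indexed by $\mathcal F$ have coefficients $\sqrt PBu$ and $\frac12P\dot A_t$. With $g=A_t^{-1}By_0$, the operator $\Lambda_0$ turns them into
$$g\cdot Bu+\tfrac12\{g^{\rm T}\dot A_tg-\operatorname{tr}(A_t^{-1}\dot A_t)\}=\tfrac{\partial}{\partial t}\log p_t(Bz_0).$$

On a pair $(i,j)$ of distinct random rows, $\Lambda_0$ acts by
$$h\mapsto\{(y_i\cdot z_j)h-z_j^{\rm T}\Xi_i\nabla_{z_i}h\}/v_{\delta_i\delta_j}.$$
For an admissible cycle, treat the pairs in the order $(j_2,j_1),\ldots,(j_k,j_{k-1}),(0,j_k),(0,j_1)$. The gradient term vanishes at every step except the last. On the pair $(0,0)$, the operator sends $1$ to $(y_0\cdot z_0-\operatorname{tr}\Xi_0)/v_{aa}$. Thus the admissible part of $\frac12\sum_{k=0}^L\mathcal C_k$ yields
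$$y_0^{\rm T}Qy_0-\operatorname{tr}(\Sigma^{(t)}Q)+\beta_\emptyset\,y_0\cdot\nu_0.$$
Substitute $y_0=z_0-\nu_0$ in the quadratic form, and note that $|\nu_0|^2=|\mu_a-\bar x_a|^2+O(|u|+|u|^2)$. By Lemma A.3(a, b) and (A.4), the last display differs from $U-tJ'$ by a negligible polynomial. ∎

### B.4 Completion of the proof

For a large constant $C_1$, let
$$\mathcal B=\{\lambda_1>-\eta\log N,\ \max_t|\lambda_t|<C_1\log N\}.$$
Take $0\le f\le1$ supported in this open set, and put $\Phi(t)=\mathbb E_t[fe^{-\lambda_t}]$. Lemma B.2 and a sufficiently high moment of $\mathcal E_t$ give
$$\dot\Phi(t)=\mathbb E_t[fe^{-\lambda_t}\mathcal E_t]\ge-N^{-\vartheta/2}\Phi(t)-N^{-3}.$$
Hence $\Phi(0)\le2\Phi(1)+N^{-2}$. By approximation, every event $\mathcal D$ determined by $H$ satisfies
$$\Pr\nolimits_0(\mathcal D\cap\mathcal B)\le2N^\eta\Pr\nolimits_1(\mathcal D)+N^{-2}.\tag{B.5}$$

We next show that, for contrasts in a set of probability $1-o(1)$,
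$$\Pr\nolimits_0(\mathcal B\mid\text{contrasts})\ge N^{-\gamma-o(1)}.\tag{B.6}$$
On such a set, Lemma A.3 and (A.3) give, for fixed $\theta\in\mathbb R^K$ and $\theta'\in\mathbb R$,
$$\log\mathbb E_0\big[e^{\sqrt{\log N}\,\theta\cdot By_0+\theta'U}\mid\text{contrasts}\big]=\tfrac12\big(\theta^{\rm T}A_0\theta\log N+\theta'^2J\big)+o(\log N).$$
Pass to a subsequence on which $A_0$, $A_1$, $Bu/\sqrt{\log N}$ and $J/\log N$ converge. The normalized limit above is finite and differentiable, so the Gärtner–Ellis theorem [19, Theorem 2.3.6] applies. It shows that $(By_0/\sqrt{\log N},U/\log N)$ has the same large deviations, at speed $\log N$, as when $U=\sqrt J\zeta$ for an independent standard normal $\zeta$.

Put $p=(By_0,\zeta)$ and $d=(Bu,\sqrt J)$, and use the norms of Lemma A.1 for $A_s\oplus1$. When $|p|=O(\sqrt{\log N})$,
$$\lambda_1=\tfrac12(|p|_0^2-|p-d|_1^2)+o(\log N).$$
By Lemma A.1 and (B.1), some point has $|p|_0^2=|p-d|_1^2=2I+o(\log N)$. In the rescaled variables, a fixed neighborhood of this point lies in $\mathcal B$. This proves (B.6).

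Now let the test labels be random, and let $\mathcal B_i$ be the event $\mathcal B$ for test $i$. Given the other data, the tests are independent. By (B.6), with probability tending to one, at least $N^{1-\gamma-2\eta}$ tests satisfy both $\delta_i=a$ and $\mathcal B_i$.

Let $\hat\delta$ be a labeling computed from $G$, with any random seed fixed, and put $h=N^{1-\gamma-4\eta}$. Let $\mathcal D_i$ be the event that $\hat\delta_i=a$ and that $\hat\delta_j\ne\delta_j$ for at most $h$ objects $j\ne i$. Apply (B.5) given the other labels, average over them, and sum over tests:
$$\sum_i\Pr(\delta_i=a,\mathcal B_i,\mathcal D_i)\le CN^\eta\sum_i\Pr(\delta_i=b,\mathcal D_i)+N^{-1}\le CN^\eta(h+1).$$
The last step holds because at most $h+1$ of the events $\{\delta_i=b\}\cap\mathcal D_i$ can occur together. The left side is at least
$$(N^{1-\gamma-2\eta}-h)\{\Pr(\hat\delta\text{ makes at most }h\text{ errors})-o(1)\}.$$
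The probability in this display therefore tends to zero.

Finally, if a partition has $\mathrm{err}\le h=o(N)$, one of the $K!$ ways of naming its $K$ largest classes gives a labeling with at most $h$ errors. A union bound completes the proof. ∎

## Appendix C. Proof of Theorem 4.1(i)

In this appendix $\omega=\lceil\log\log N\rceil$, and $x\lesssim y$ means $x\le\omega^Cy$. Put $R=(\log N)^{1/10}$, so that $\omega^C\ll\rho$ and $\rho^C\ll R$ for every $C$.

Condition on the labels. We may assume that each group contains label $c$ in proportion $w_c+O(N^{-1/3})$. Each estimate below either fails with probability $O(N^{-\vartheta})$, or follows from Markov's inequality with failure probability $O(\omega^{-3})$ per group. All of them therefore hold simultaneously in all runs, with probability tending to one. We consider one run, put $y_j=x_j-\mu_{\delta_j}$, and let $Y_r$ be the noise matrix of group $r$.

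### C.1 The reference cells

**Lemma C.1.** *Apply Cells to $n$ points $m_{\delta_j}+e_j$. Suppose that $\sum|e_j|^2\lesssim n$ and that each label present occurs at least $\vartheta n$ times. Then every cell has at least $n/\omega$ members. The cells can be given distinct labels $\kappa$ so that $|m_{\delta_j}-m_\kappa|\le2|e_j|+6\rho$ for each $j$ in the cell labeled $\kappa$.*

**Proof.** Each cell contains the points within $\rho$ of its center. Fewer than $n/\omega$ points have $|e_j|>\rho/2$, so each center is within $3\rho/2$ of some $m_\kappa$. Two centers cannot share $\kappa$. Every point with $|e_j|\le\rho/2$ has enough neighbors to be a center, so each $m_{\delta_j}$ is within $9\rho/2$ of a center. The triangle inequality gives the result. ∎

Define
$$d_1(c,c')=(N/P)^{1/4}|\mu_c-\mu_{c'}|,\qquad d_2(c,c')=(N/P^2)^{1/4}\|\Sigma_c-\Sigma_{c'}\|_F.$$
For a reference cell $E$, let $U_E$ have as rows the vectors $\mu_{\delta_j}$, $j\in E$, centered at their average.

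**Lemma C.2.** *(a) We have $\|\phi\|\lesssim1$ and $d_1(c,c')\lesssim1+|\phi(\mu_c-\mu_{c'})|$.*

*(b) The labels of any two members of a reference cell have $d_1\le\ell$. Also $\sum_E\|U_E\|_F^2\lesssim\rho^2\sqrt{NP}$.*

*(c) After $\lesssim N/R^2$ irregular objects are excluded, the labels of any two members of a reference cell have $d_1+d_2\lesssim R$.*

**Proof.** (a) The mean of $X_1$ has rank at most $K\le\omega$, so $\|X_1'\|\le\|Y_1\|\lesssim\sqrt P$. Hence $|(\mathrm{Id}-\Pi)\mu_c|^2\lesssim P/N$. It follows that $\|X_3'\|\lesssim\sqrt P$ and $\|\phi\|\lesssim1$.

Up to a matrix of rank $2K$, the product $X_3'X_2'^{\rm T}$ equals $Y_3(\mathrm{Id}-\Pi)Y_2^{\rm T}$. Therefore $\|(\mathrm{Id}-WW^{\rm T})X_3'X_2'^{\rm T}\|\lesssim\sqrt{NP}$. Let $v=\mu_c-\mu_{c'}$. Let $\alpha$ be the vector that takes the difference of the averages of these two clusters in the second pilot, so that $|\alpha|\lesssim N^{-1/2}$. Since $X_3'v=X_3'X_2'^{\rm T}\alpha-X_3'Y_2^{\rm T}\alpha$, we obtain $|(\mathrm{Id}-WW^{\rm T})X_3'v|\lesssim\sqrt P$.

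Taking the same difference of averages among the entries of $X_3'v$ gives
$$\sqrt N\,|(\mathrm{Id}-\Pi)v|^2\lesssim|X_3'v|+\sqrt P\lesssim\sqrt P\,(1+|\phi(v)|).$$
Together with $|\Pi v|\le|\phi(v)|$, this proves (a).

(b) The map $\phi$ has rank at most $2\omega$. Outside the first three pilots, it follows that $\sum|\phi(y_j)|^2\lesssim N$ and $\max|\phi(y_j)|\le\frac12\log N$. In the first partition of each group, Lemma C.1 and (a) give $d_1(\delta_j,\kappa)\lesssim\rho+|\phi(y_j)|$. Both claims follow.

(c) The rows of $\hat X_r$ are $y_j+b_j$, where $b_j$ is a centered mean minus the noise average of a cell of the first partition. In each group, $b_j$ takes at most $K\omega$ values and $|b_j|^2\lesssim P/N$. Groups $r$ and $4$ are independent given the first three pilots. Hence, for $j$ in group $r$ and $l$ in group $4$, the products $y_j\cdot b_l$ and $b_j\cdot y_l$ are at most $\ell\sqrt{P/N}$ in absolute value. So is $b_j\cdot b_l$, by averaging such Gaussian bounds over cells and using $d_1\le\ell$ for the centered means.

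Thus $\hat X_r\hat X_4^{\rm T}-Y_rY_4^{\rm T}$ is a sum of $\lesssim1$ matrices $pq^{\rm T}$ with $|p|_\infty|q|_\infty\le\ell\sqrt{P/N}$. The entrywise product satisfies $\|(pq^{\rm T})\circ A\|\le|p|_\infty|q|_\infty\|A\|$. So the entrywise squares of $\hat X_r\hat X_4^{\rm T}$ and $F=Y_rY_4^{\rm T}$ differ by at most $\ell P$ in norm.

Given $Y_4$, the rows of $F$ are independent Gaussian vectors with covariances at most $CP\,\mathrm{Id}$. Let $F'$ be a conditionally independent copy, and let $\zeta,\zeta'$ be independent standard Gaussian matrices. Conditionally on $Y_4$, Jensen's inequality and a rotation of $(F,F')$ give
$$\mathbb E\|F\circ F-\mathbb E(F\circ F)\|\le2\mathbb E\|F\circ F'\|\le CP\,\mathbb E\|\zeta\circ\zeta'\|\le CP\sqrt N.$$
The last step uses the bound $C\sqrt N$ of [20] for matrices with independent centered entries of bounded fourth moment. Moreover, $\mathbb E(F_{jl}^2\mid Y_4)=v_{\delta_j\delta_l}+O(\ell\sqrt P)$.

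The squared matrix is therefore within $\lesssim P\sqrt N$, in operator norm, of the matrix $(v_{\delta_j\delta_l})$, whose rank is at most $K$. Its best approximation of rank $\omega$ obeys the same bound in Frobenius norm. Lemma C.1 now applies with $m_c=(v_{c\delta_l}/P)_l$. The coordinates with labels $c$ and $c'$ show that $d_2(c,c')^2\lesssim|m_c-m_{c'}|$.

Call an object irregular if $|e_j|>R$ in either application of Cells. There are $\lesssim N/R^2$ such objects, and (c) follows. ∎

### C.2 Separation after the transformation

Since $\max|\phi(y_j)|\le\frac12\log N$, each family consists of all objects of the target and fourth pilot whose labels lie in some set $\mathcal A$. By Lemma C.2(a), $\mathcal A$ has $d_1$-diameter at most $(\log N)^2$. There are boundedly many such sets, so we may treat $\mathcal A$ as fixed. The map $\psi$ is then independent of the target.

For $c\in\mathcal A$, put $\nu_c=\mu_c-z$. Then $|\nu_c|^2\lesssim P/N$, and $|v\cdot\nu_c|\le\ell\sqrt{P/N}$ for every difference $v$ of two means with $d_1\le\ell$.

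Write $S_E=\tilde X_E^{\rm T}\tilde X_E$, where $\tilde X_E=H_EY_E+U_E$ and $H_E$ is the centering projection. For cells $E,E'$ in distinct groups, (A.2) and Lemma C.2(b) give
$$\|\tilde X_E\|\lesssim\sqrt P,\qquad\|\tilde X_E\tilde X_{E'}^{\rm T}\|\le\ell\sqrt{NP},\qquad|\tilde X_E\nu_c|\le\ell\sqrt P.$$
Let $T=S_{E_1}\cdots S_{E_k}$, and let $T^0$ be the corresponding product of the matrices $Y_E^{\rm T}Y_E$. For $k\ge1$, the matrix $T^0$ has rank at most $N$ and norm $\lesssim\sigma_k/\sqrt N$, while $T-T^0$ has bounded rank. Consequently,
$$\|T\|+|T\nu_c|+|T^{\rm T}\nu_c|+\|T-T^0\|_F+|\nu_c^{\rm T}T\nu_c-\nu_{c'}^{\rm T}T\nu_{c'}|\le\frac{\ell\sigma_k}{\sqrt N},\qquad\|T\|_F\lesssim\sigma_k.\tag{C.1}$$
These bounds also hold for $k=0$, by the properties of $\nu_c$.

Given the data outside the target, let $m_c$ and $\Psi_c$ be the mean and covariance of $\psi(x)$ in cluster $c\in\mathcal A$. The dimension of $\psi$ is $\lesssim1$, and (C.1) gives $\operatorname{tr}\Psi_c\lesssim1$. Put $|p|_c^2=p^{\rm T}(\Psi_c+\rho^{-1}\mathrm{Id})^{-1}p$.

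**Lemma C.3.** *Fix $0<\gamma_2<\gamma$. For distinct $a,b\in\mathcal A$, no point $p$ has both $|p-m_a|_a^2$ and $|p-m_b|_b^2$ at most $2\gamma_2\log N$.*

**Proof.** We construct a linear function of $\psi$ that separates the two clusters. Recall that $I_{ab}\ge\vartheta\log N$, so $R^2\le I_{ab}^{1/4}$ for large $N$.

*The quadratic part.* Form $Q$ from the noise vectors of the reference groups. Let $\kappa(E)$ be the label of a regular member of $E$, or any label if there is none. Put
$$\hat Q=\sum_{k=0}^L\sum_{E_1,\ldots,E_k}\beta_{\kappa(E_1)\ldots\kappa(E_k)}S_{E_1}\cdots S_{E_k},$$
with cells from distinct groups. If corresponding letters of two words have $d_2\lesssim R$, then (A.1) and the Cauchy–Schwarz inequality give
$$\sigma_k|\beta_{\mathbf c}-\beta_{\mathbf c'}|\lesssim RI_{ab}^{1/4}+RN^{-1/4}\sqrt J\lesssim\sqrt{I_{ab}}/R.\tag{C.2}$$

To compare $\hat Q$ with $Q$, replace each $T$ by $T^0$ using (C.1). Then split each cell by true label and by regularity. The difference becomes a sum of $\lesssim1$ matrix products, each of norm $\lesssim\sigma_k/\sqrt N$. If all blocks in a product are regular, its coefficient obeys (C.2) and its rank is at most $N$. Otherwise its coefficient obeys (A.4) and its rank is $\lesssim N/R^2$. Hence
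$$\|\hat Q-Q\|_F\lesssim\sqrt{I_{ab}}/R.\tag{C.3}$$

Next put $\bar S_E=(1-1/|E|)\sum_{j\in E}\Sigma_{\delta_j}$. In $\operatorname{tr}(\Delta S_{E_1}\cdots S_{E_k})$, replace $S$ by $\bar S$ one factor at a time from the right. Each step has error $\operatorname{tr}\{A(S_{E_l}-\bar S_{E_l})\}$, where
$$A=\bar S_{E_{l+1}}\cdots\bar S_{E_k}\Delta S_{E_1}\cdots S_{E_{l-1}}.$$
By (C.1), $\|A\|_F\lesssim\sigma_{k-1}$ and $\|A\|\le\ell\sigma_{k-1}/\sqrt N$. Given the pilots, $A$ is independent of the group containing $E_l$. We may thus apply the Hanson–Wright bound to all pairs in that group, whichever of them the cell contains. The entries of $H_{E_l}$ have absolute sum at most $2N$, and the means within the cell differ by at most $\ell(P/N)^{1/4}$. The error is therefore at most
$$\ell N\big(\|A\|_F+\sqrt{P/N}\,\|A\|\big)\le N^{-\vartheta}\sigma_k.$$

After these replacements, $\operatorname{tr}(\Delta\hat Q)$ is a sum over admissible tuples whose terms are $O(J/N^k)$. Dropping the factors $1-1/|E|$ costs $\lesssim J/N$. Replacing cell labels by true labels costs $\lesssim I_{ab}/R$, by (C.2) and Lemma C.2(c). What remains is $\mathbb E\operatorname{tr}(\Delta Q)$, so
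$$\operatorname{tr}(\Delta\hat Q)=J+o(I_{ab}).\tag{C.4}$$

*The linear part.* Let $s$ be optimal in (1), and put $\tau=I_{ab}^{-1/2}$ and $\alpha=\tau\Gamma_s^{-1}Mu$. Then $|M^{\rm T}\alpha|\le C$ and $|\alpha|\le C\sqrt{N/P}$. Let $n_c$ count the reference objects with label $c$. Put $q_j=\alpha_{\delta_j}/n_{\delta_j}$ and $g=\sum_jq_jx_j$, summing over reference objects. By Lemma A.2,
$$g\cdot u=\tau D(s)+o(1),\qquad g^{\rm T}\Sigma^{(t)}g=\alpha^{\rm T}\Gamma_t\alpha+o(1)\quad(t=0,1).$$

The equation defining $\alpha$ reads
$$\frac{\alpha_c}{N_c}=\frac{\mu_c\cdot h}{\operatorname{tr}(\Sigma^{(s)}\Sigma_c)},\qquad h=\tau u-\Sigma^{(s)}M^{\rm T}\alpha.$$
By (A.1), $|h|\le C+C\{P/(NI_{ab})\}^{1/4}$. For labels with $d_2\lesssim R$, the ratios $N_c/\{n_c\operatorname{tr}(\Sigma^{(s)}\Sigma_c)\}$ agree up to a factor $1+O(N^{-1/5})$. Hence regular members of one cell have $|q_j-q_{j'}|\lesssim(NP)^{-1/2}/R$, while always $|q_j|\le C(NP)^{-1/2}$.

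Let $\hat q$ be obtained by averaging $q$ over each cell. Then $|q-\hat q|\lesssim1/(R\sqrt P)$, and $\hat g=\sum\hat q_jx_j$ lies in the span of the $\bar x_E$. If $\tilde X$ stacks the matrices $\tilde X_E$, then $g-\hat g=\tilde X^{\rm T}(q-\hat q)$. We have $\|\tilde X\|\lesssim\sqrt P$, and Lemma C.2(b) and (A.1) give $|\tilde Xu|\lesssim\rho(NP)^{1/4}|u|\lesssim\rho\sqrt{PI_{ab}}$. Therefore
$$|g-\hat g|=o(1),\qquad u\cdot(g-\hat g)=o(\sqrt{I_{ab}}).$$

*Combining the parts.* The function $\hat g\cdot x+\tau(x-z)^{\rm T}\hat Q(x-z)$ equals $\lambda\cdot\psi(x)$ for some $\lambda$ with $|\lambda|\lesssim1$. By (C.1) and (C.4),
$$\lambda\cdot(m_b-m_a)=\tau\{D(s)+J\}+o(\sqrt{I_{ab}}).$$
By (C.1), (C.3) and Lemma A.3(c),
$$\lambda^{\rm T}(\Psi_a+\rho^{-1}\mathrm{Id})\lambda=\alpha^{\rm T}\Gamma_0\alpha+\tau^2J+o(1)\asymp1.$$
If $I_{ab}\le(\log N)^2$, then $\|\Delta\|_F=o(\sqrt P)$, and the same formula holds for $b$ with $\Gamma_1$. Apply Lemma A.1 to $(Mu,\sqrt J)$ and $\Gamma_s\oplus1$. It shows that $\lambda\cdot(m_b-m_a)$, divided by the sum of the square roots of these two quadratic forms, is $(1+o(1))\sqrt{2I_{ab}}$. If $I_{ab}>(\log N)^2$, both forms are still bounded, and the ratio is at least $\vartheta\log N$. In either case the second equality of Lemma A.1 proves the claim. ∎

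### C.3 Completion of the proof

Let $x$ belong to cluster $c\in\mathcal A$. If $\lambda^{\rm T}(\Psi_c+\rho^{-1}\mathrm{Id})\lambda=1$, then $\lambda\cdot\psi(x)$ has variance at most one. By (C.1), its quadratic part has operator norm at most $\ell/\sqrt N$. Apply (A.3) and a union bound over a $(1/\omega)$-net of such directions, which has at most $\exp(\omega^C)$ points. This gives
$$\Pr(|\psi(x)-m_c|_c\ge r)\le e^{-(1-o(1))r^2/2},\qquad(\log N)^{1/3}\le r\le\log N.\tag{C.5}$$

Lemma C.3 implies that $|m_a-m_b|\ge\vartheta\sqrt{\log N/\rho}$ for distinct $a,b\in\mathcal A$. By Lemma C.1 and (C.5), step 1(b) produces exactly one class for each label in $\mathcal A$, and misplaces a fraction at most $e^{-\sqrt{\log N}}$ of the objects. The same two results show that every member of the class labeled $c$, and every target object with true label $c$, has $|\psi(x_i)-m_c|\le\ell$.

The sample moments of each class are thus within $\ell e^{-\sqrt{\log N}}$ of those computed with the true labels. By Chebyshev's inequality, they are within $o(1/\rho)$ of $m_c$ and $\Psi_c$. Hence the distances used in step 1(c) are $(1+o(1))|\psi(x_i)-m_c|_c+o(1)$, uniformly in $i$.

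Choose $\max(\gamma',0)<\gamma_1<\gamma_2<\gamma$. By Lemma C.3, step 1(c) correctly assigns every object with $|\psi(x_i)-m_{\delta_i}|_{\delta_i}^2\le2\gamma_1\log N$. By (C.5) and Markov's inequality, with probability tending to one, at most $N^{1-\gamma'}$ objects violate this condition over all runs.

Each run therefore has $K$ classes and $o(N/\omega)$ errors, so the matching on the anchor is correct. It follows that $\hat K=K$ and $\mathrm{err}\le N^{1-\gamma'}$. ∎
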